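# Difficulty Estimation from a Replay Buffer That Trained the Policy: Sharp Bounds for Clipped SNIS

Claude

*Autonomous unpublished manuscript*

## Abstract

Difficulty-aware reinforcement learning estimates a policy's failure rate from replayed rollouts by clipped self-normalized importance sampling (SNIS). The existing guarantee assumes that the rollouts are independent given the current policy, although that policy is trained on them. We remove this assumption, allowing both the current and the behavior policies to depend on earlier rollouts. With $K$ rollouts, weight cap $C$, and total influence at most $\Gamma$ per rollout, the unchanged estimator has error at most its clipping bias plus
$$5\sqrt{C\log(8/\delta)/K}+40\,\Gamma\log(8/\delta)$$
with probability $1-\delta$. All three terms are minimax optimal up to absolute constants. We then study the closed loop in which each rollout has direct influence at most $\gamma$ on every later policy. For fixed $C$ and $\delta$, and $K$ at most polynomial in $1/\gamma$, the minimax error without clipping bias has order
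$$K^{-1/2}+\sqrt{\gamma/\log(1/\gamma)}.$$
A first-in-first-out (FIFO) window of order $\gamma^{-1}\log(1/\gamma)$ rollouts attains this rate.

## 1 Introduction

Difficulty-aware training needs the current policy's failure rate on every prompt, and fresh rollouts are expensive. The DARE framework of Zhou et al. [1] therefore reweights stored rollouts by clipped SNIS. Their main theoretical result bounds the error of this estimate by a sampling term and a clipping term.

That result, which its authors describe as idealized, leaves three gaps. ❶ *It excludes training on the buffer.* Conditioning on a trained policy changes the law of the rollouts that produced it. ❷ *The available stability bounds do not close this gap.* The optimal bound for uniformly stable learning [6, 7] concerns independent samples, whereas a replay buffer comes from checkpoints trained on its earlier entries. Even for independent samples, applying that bound multiplies the stability term by the weight cap. ❸ *There is no lower bound.* It is therefore unclear which error terms are necessary, or how long the buffer should be.

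Our contributions address these gaps in turn:

① **A guarantee under buffer reuse.** Proposition 3.1 bounds the error of the same estimator when every policy may depend on all preceding rollouts.

② **A reuse cost that does not grow with the weight cap.** For independent rollouts, we replace the order $C\gamma\log(1/\delta)$ obtained from [6] by $\gamma\log(1/\delta)$. For dependent rollouts, $\gamma$ is replaced by an explicit total influence $\Gamma$.

③ **Matching lower bounds and an optimal window.** Proposition 4.1 shows that no estimator improves any term by more than a constant factor. Proposition 4.2 determines the closed-loop rate, including its logarithm.

## 2 Preliminary Investigation

**Setting.** Fix a prompt. Let $\mathcal O$ be its finite set of responses and $Y:\mathcal O\to\{0,1\}$ the failure indicator. For each possible buffer $x\in\mathcal O^K$, the trainer specifies behavior policies $\mu_{k,x}$, depending only on $x_1,\dots,x_{k-1}$, and a current policy $\pi_x$, depending on all of $x$. Any independent random seed of the trainer is held fixed. The buffer $S=(O_1,\dots,O_K)$ and the difficulty satisfy
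$$\mathbb P(S=x)=\prod_{k=1}^K\mu_{k,x}(x_k),\qquad d(x)=\sum_o\pi_x(o)Y(o).$$

Put $\rho_{k,x}=\pi_x/\mu_{k,x}$ on the support of $\mu_{k,x}$, and write $\rho_k=\rho_{k,S}(O_k)$. For a cap $C=e^c\ge1$, the estimator of [1] is
$$\hat d=\frac{\sum_kW_kY(O_k)}{\sum_kW_k},\qquad W_k=\min\{\max\{\rho_k,1/C\},C\}.$$
The masses removed and added by clipping are
$$\beta_+(x)=\frac1K\sum_{k,o}\big(\pi_x(o)-C\mu_{k,x}(o)\big)_+,\qquad 
\beta_-(x)=\frac1K\sum_{k,o}\big(\mu_{k,x}(o)/C-\pi_x(o)\big)_+.$$
We write $\beta=\max\{\beta_+,\beta_-\}$.

**The existing guarantee.** Suppose that no policy depends on $x$, that $\pi\ll\mu_k$ for all $k$, and that $K^{-1}\sum_k\mathbb EW_k\ge b_{\min}>\varepsilon_\delta$, where $\varepsilon_\delta=C\sqrt{\log(4/\delta)/(2K)}$. Zhou et al. prove that, with probability at least $1-\delta$,
$$|\hat d-d|\le\frac{2\varepsilon_\delta}{b_{\min}-\varepsilon_\delta}+\frac{\beta_++\beta_-}{b_{\min}}.\tag{1}$$

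**Training on the buffer can invalidate this bound.** Let every $\mu_k$ be uniform on $N\gg K$ responses, half of which fail. Let the trainer double the probability of each buffered success, halve that of each buffered failure, and renormalize. For $C\ge3$ nothing is clipped, so (1) tends to zero as $K$ grows. Yet $d(S)\to1/2$ and $\hat d\to1/5$. A valid bound must account for how much a rollout can change the policy.

## 3 Method

### 3.1 Direct and Total Influence

We compare distributions in Hilbert's projective metric,
$$h(p,p')=\max_o\log\frac{p(o)}{p'(o)}-\min_o\log\frac{p(o)}{p'(o)}.$$
The extrema are over the common support, and $h=\infty$ if the supports differ. This metric satisfies $p\le e^{h(p,p')}p'$. It does not increase when both distributions are multiplied by the same nonnegative function and renormalized.

**Direct influence.** We assume that, whenever $x$ and $x'$ differ only in coordinate $j$,
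$$h(\pi_x,\pi_{x'})\le\gamma,\qquad h(\mu_{k,x},\mu_{k,x'})\le\eta_{kj}\le\gamma,\tag{2}$$
where $\eta_{kj}=0$ for $k\le j$. For example, suppose log-probabilities are $L$-Lipschitz in the parameters. If replacing one rollout, with the others held fixed, moves each later checkpoint by at most $\Delta$, then $\gamma=2L\Delta$ suffices. Condition (2) places no bound on the distance between the current and behavior policies.

**Total influence.** A rollout also acts through the later rollouts that it helps to generate. Define, backwards in $j$,
$$a_j=1+\sum_{k>j}\eta_{kj}a_k,\qquad \Gamma=\gamma\max_ja_j.\tag{3}$$

| Training scheme | Valid value of $\Gamma$ |
|---|---|
| No policy depends on the buffer, as in (1) | $0$ |
| Only the current policy is trained on the buffer | $\gamma$ |
| $R$ groups of $G$ rollouts, with an update after each group | $\gamma(1+G\gamma)^{R-1}$ |
| An update after every rollout | $\gamma(1+\gamma)^{K-1}$ |

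### 3.2 Difficulty Estimation under Buffer Reuse

**Proposition 3.1** (Error under buffer reuse; proof in Appendix B). *Assume (2). Let $K\ge1$, $C\ge1$, $\delta\in(0,1)$ and $\ell=\log(8/\delta)$. With probability at least $1-\delta$,*
$$\boxed{\;|\hat d-d(S)|\le\beta(S)+5\sqrt{\frac{C\ell}{K}}+40\,\Gamma\ell.\;}\tag{4}$$

For $\gamma=0$, this implies (1) up to an absolute constant, with $\sqrt C$ in place of $C$. It needs no absolute continuity, denominator bound or minimum sample size. Refinements of that kind are familiar for fixed policies (Appendix A). The new content is that (4) holds when the buffer trains the policies, at an extra cost independent of $C$.

## 4 Optimality

### 4.1 Minimax Setup

An *instance* consists of $\mathcal O$, $Y$ and the maps $x\mapsto\mu_{k,x},\pi_x$. An estimator sees the rollouts, their rewards, and the entire distributions $\pi_S,\mu_{1,S},\dots,\mu_{K,S}$. It does not see the rewards of unsampled responses, the trainer's seed, or the policies that other buffers would have produced.

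For a class $\mathcal P$ of instances, let $\mathcal R_\delta(\mathcal P)$ be the infimum of the numbers $\Delta$ for which some estimator $\tilde d$ satisfies $\mathbb P(|\tilde d-d(S)|>\Delta)\le\delta$ throughout $\mathcal P$.

### 4.2 Main Results

**Every term of (4) is necessary.** Let $\mathcal P(\beta_0,\Gamma_0)$ contain the instances with $K$ rollouts that satisfy (2), $\Gamma\le\Gamma_0$, and $\beta(x)\le\beta_0$ for all $x$.

**Proposition 4.1** (Minimax error; proof in Appendix C). *For $K\ge1$, $C\ge e^2$, $0<\delta\le1/8$ and $\beta_0,\Gamma_0\ge0$,*
$$\mathcal R_\delta\big(\mathcal P(\beta_0,\Gamma_0)\big)\asymp\min\left\{1,\ \beta_0+\sqrt{\frac{C\log(1/\delta)}K}+\Gamma_0\log\frac1\delta\right\},$$
*with absolute constants. Clipped SNIS attains this rate.*

**In a closed loop, a recent window is optimal.** Let $\mathcal P_{\rm loop}(\gamma)$ contain the instances with $K$ rollouts and $\beta\equiv0$ that satisfy (2) with $\eta_{kj}=\gamma$ for all $j<k$.

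**Proposition 4.2** (Closed-loop rate; proof in Appendix D). *Fix $C\ge e^2$, $0<\delta\le1/8$ and an integer $p\ge1$. For $0<\gamma\le1/2$ and $1\le K\le\gamma^{-p}$,*
$$\boxed{\;\mathcal R_\delta\big(\mathcal P_{\rm loop}(\gamma)\big)\asymp\frac1{\sqrt K}+\sqrt{\frac{\gamma}{\log(1/\gamma)}},\;}\tag{5}$$
*with constants depending only on $C,\delta,p$. The upper bound holds for every $K$. It is attained by clipped SNIS on the latest*
$$n_*=\min\left\{K,\left\lceil\frac{\log(1/\gamma)}{3\gamma}\right\rceil\right\}$$
*rollouts.*

Feedback into the behavior policies thus raises the error floor from $\gamma$ to $\sqrt{\gamma/\log(1/\gamma)}$.

The exponential growth of $\Gamma$ is also unavoidable. Suppose (4) held in the closed loop with $\gamma e^{o(K\gamma)}$ in place of $\Gamma$. Taking $K=\lceil M\gamma^{-1}\log(1/\gamma)\rceil$ for a large constant $M$, and letting $\gamma\to0$, would contradict (5).

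## 5 Conclusion

Clipped SNIS is minimax optimal under buffer reuse when dependence is measured by total influence. In a closed loop, it attains the optimal rate on a FIFO window of order $\gamma^{-1}\log(1/\gamma)$.

These are worst-case results, and their lower bounds use constructed trainers rather than GRPO. Condition (2) excludes truncated decoding whose support changes with the buffer. Like (1), the bound (4) is uninformative for very small buffers. We have not determined the sharp dependence of (5) on $C$ and $\delta$, or the lower bound for superpolynomial $K$.

## Appendix Content

- A. Related Works
- B. Proof of Proposition 3.1
- C. Proof of Proposition 4.1
- D. Proof of Proposition 4.2

## A Related Works

**Importance Sampling for a Fixed Policy.** Ma et al. [10] determine the minimax squared error of off-policy evaluation in bandits. High-probability bounds for self-normalized or smoothed weights appear in [11, 12], and Block and Shetty [13] give bounds in terms of coverage. The trade-off between the first two terms of (4) is of the kind established in this literature, and we claim no novelty for it.

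**Reuse of Training Data.** Ying et al. [2] study the bias caused by optimizing and evaluating on one buffer. Their high-probability bound contains a divergence between the current and behavior policies, and their stability bound holds in expectation. Sakhi et al. [12] treat learned policies by PAC-Bayes bounds for independent logs. Our reuse term contains no such divergence, and the logs may be dependent.

**Algorithmic Stability.** Following [3, 4, 5], Nguyen-Cung and Nguyen [6] proved the bound $O(\gamma\ell+M\sqrt{\ell/K})$ for independent samples and a $\gamma$-stable loss in $[0,M]$. It is sharp for that class [7, 8]. A clipped weighted loss has range $C$ and additive sensitivity as large as order $C\gamma$, so this bound gives $O(C\gamma\ell+C\sqrt{\ell/K})$.

Condition (2) is multiplicative, like the private prediction of Dwork and Feldman [9]. Their moment comparison loses a factor $e^{m^2\gamma}$ at order $m$. Lemma B.3 below loses a factor of at most two up to order $1/(2\Gamma)$.

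**Proof Techniques.** Interpreting the expectation of a product as the expected number of fixed points of a random map is an idea of [6], where it is used on the Rademacher cube with a second-moment count. We use it on general response spaces with sequential feedback, and bound the probability that a fixed point is not unique.

The other ingredients are the classical exponential race, whose gap is exploited in [14], a ballot-type maximal inequality [15], and the passage from product moments to tails [16]. The reuse construction in Appendix C uses the exponential mechanism [17]. It resembles the extreme-feature construction of [8], but bounds the error of every estimator rather than a generalization gap.

## B Proof of Proposition 3.1

We will use the following consequence of (3):
$$z_k\le r_k+\sum_{j<k}\eta_{kj}z_j\ \text{ and }\ r_k\ge0\ \text{ for all }k
\quad\Longrightarrow\quad \gamma\sum_kz_k\le\Gamma\sum_kr_k.\tag{6}$$
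Indeed, multiplying by $a_k$ and summing gives $\sum a_kz_k\le\sum a_kr_k+\sum(a_j-1)z_j$. Note also that, by (2), the supports of $\pi_x$ and $\mu_{k,x}$ do not depend on $x$.

### B.1 Races and Self-Sustaining Sets

A *race* on a finite set is a family of independent standard exponential variables $E_o$. Given a distribution $p$, its *winner* minimizes $E_o/p(o)$. Its *gap* $G(p)\in(0,\infty]$ is the logarithm of the ratio of the second smallest value to the smallest, and is infinite if $p$ is a point mass. We say that a random variable $T$ has *rate at most $r$* if $\mathbb P(T>t)\ge e^{-rt}$ for all $t\ge0$.

**Lemma B.1.** *The winner has law $p$. Given the winner, the gap has rate at most $1$. If one race gives different winners for $p$ and $p'$, then $G(p)+G(p')\le h(p,p')$. If it gives the same winner, then $G(p)\le G(p')+h(p,p')$.*

*Proof.* For $t\ge0$,
$$\mathbb P(o\text{ wins},\,G(p)>t)=\int_0^\infty p(o)e^{-p(o)u-(1-p(o))e^tu}\,du=\frac{p(o)}{p(o)+(1-p(o))e^t}.$$
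This equals $p(o)$ at $t=0$ and is always at least $p(o)e^{-t}$.

If the winners are $o\ne o'$, then
$$G(p)\le\log\frac{E_{o'}p(o)}{E_op(o')},\qquad G(p')\le\log\frac{E_op'(o')}{E_{o'}p'(o)},$$
and the sum is at most $h(p,p')$. If the winners agree, each gap is a minimum of such log-ratios over the same competitors. Each log-ratio changes by at most $h(p,p')$. ∎

**Lemma B.2.** *Let $T_1,T_1',\dots,T_K,T_K'$ be independent, where $T_k$ has rate at most $1$ and $T'_k$ has rate at most $r_k$. Call a nonempty set $D\subseteq[K]$ self-sustaining if every $k\in D$ satisfies*
$$T_k\le\sum_{j\in D}\eta_{kj}\qquad\text{or}\qquad T'_k\le\gamma|D|.$$
*Such a set exists with probability at most $\Gamma\sum_kr_k$.*

*Proof.* Decreasing the variables enlarges the event. We may therefore take them to be the first arrivals of independent Poisson processes $N_k,N_k'$ of rates $1,r_k$. For integers $m\ge0$, define recursively
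$$X_k(m)=N_k'(\gamma m)+N_k\Big(\sum_{j<k}\eta_{kj}X_j(m)\Big),\qquad Z_m=\sum_kX_k(m).$$
If $D$ is self-sustaining and $m=|D|$, induction on $k$ gives $X_k(m)\ge1$ for all $k\in D$. Hence $Z_m\ge m$.

Given the processes $X_j$ with $j<k$, the increments $X_k(m)-X_k(m-1)$ are independent Poisson variables with means
$$\gamma r_k+\sum_{j<k}\eta_{kj}\big(X_j(m)-X_j(m-1)\big).$$
By induction on $k$, the increment vectors are i.i.d. in $m$. Thus $Z_m$ is a random walk with nonnegative increments, and (6) gives $\mathbb EZ_1\le\Gamma\sum_kr_k$. The averages $Z_m/m$ form a reverse martingale. Doob's inequality gives $\mathbb P(\max_{1\le m\le K}Z_m/m\ge1)\le\mathbb EZ_1$. ∎

### B.2 Product Moments

**Lemma B.3.** *Let $g:\mathcal O\to[0,1]$ satisfy $\pi_x(g):=\sum_o\pi_x(o)g(o)>0$. For every fixed $A\subseteq[K]$ with $|A|\Gamma<1$,*
$$\mathbb E\prod_{k\in A}\frac{\rho_k\,g(O_k)}{\pi_S(g)}\le\frac1{1-|A|\Gamma}.$$

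*Proof.* Put $\nu_x=\pi_xg/\pi_x(g)$ and take $K$ independent races. Let $\Phi(x)_k$ be the winner of race $k$ under $\nu_x$ if $k\in A$, and under $\mu_{k,x}$ otherwise. The expectation is at most
$$\sum_x\prod_{k\in A}\nu_x(x_k)\prod_{k\notin A}\mu_{k,x}(x_k)=\sum_x\mathbb P(\Phi(x)=x).$$

Fix $x$ and condition on $\Phi(x)=x$. The races remain independent, and their gaps $G_k$ at $x$ have rate at most $1$. Suppose $x'\ne x$ is another fixed point, and let $D=\{k:x_k\ne x_k'\}$. By Lemma B.1 and (2),
$$G_k\le\gamma|D|\quad(k\in D\cap A),\qquad G_k\le\sum_{j\in D}\eta_{kj}\quad(k\in D\setminus A).$$
Apply Lemma B.2 with $(T_k,T_k')=(\infty,G_k)$ on $A$ and $(G_k,\infty)$ elsewhere. It follows that
$$\mathbb P(x\text{ is the only fixed point})\ge(1-|A|\Gamma)\,\mathbb P(\Phi(x)=x).$$
The events on the left are disjoint, so summing over $x$ proves the claim. ∎

### B.3 Lower Tail of the Clipped Mass

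**Lemma B.4.** *Let $0<\tau\le C$. Put $f_k(o,x)=\min\{\rho_{k,x}(o),\tau\}$ and $b_k(x)=\sum_o\mu_{k,x}(o)f_k(o,x)\le1$. If $0<\lambda C\le1/5$ and $36\lambda K\Gamma\le1$, then for every $\ell>0$,*
$$\mathbb P\left(\frac1K\sum_k\big(b_k(S)-f_k(O_k,S)\big)>\frac43\lambda C+\frac{\ell}{\lambda K}\right)\le2e^{-\ell}.$$

*Proof.* Let $\mathcal E$ be the set of buffers of positive probability in this event. For $x\in\mathcal E$, abbreviate $f_k=f_k(x_k,x)$, $b_k=b_k(x)$ and $p_k=\lambda f_k$. Then $p_k\le1/5$ and $\sum_kf_k\le K$.

**The random map.** For each $k$, independently take two races and a uniform variable $\omega_k$ on $(0,1)$. Let $U_k(x),V_k(x)$ be the two winners under $\mu_{k,x}$. Say that $k$ is *flagged at $x$* if $\omega_k\le\lambda f_k(U_k(x),x)$. Set $\Phi(x)_k=V_k(x)$ when $k$ is flagged, and $\Phi(x)_k=U_k(x)$ otherwise. Then
$$\mathbb P(\Phi(x)=x)=\mathbb P(S=x)\prod_k\big(1+\lambda(b_k-f_k)\big).\tag{7}$$

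Define $x^0$ recursively by $x_k^0=U_k(x^0)$. Call a buffer *central* if $\gamma$ times its Hamming distance from $x^0$ is at most $1/6$. We will show that every $x\in\mathcal E$ satisfies
$$\mathbb P\big(x\text{ is the only central fixed point}\mid\Phi(x)=x\big)\ge\tfrac12.\tag{8}$$

Condition on $\Phi(x)=x$, on the flagged set $A$ at $x$, and on the values $u_k=U_k(x)$. This imposes a separate condition on each race and each $\omega_k$, so they remain independent. The gap $T_k$ of the $U_k$-race at $x$ has rate at most $1$.

**Centrality.** Let $D^0=\{k:x_k\ne x_k^0\}$. If $k\in D^0\setminus A$, then $U_k(x)\ne U_k(x^0)$, so $T_k\le\sum_{j\in D^0}\eta_{kj}$. This sum depends only on races with index below $k$. Therefore
$$\mathbb P(k\in D^0)\le\mathbf 1_{\{k\in A\}}+\sum_{j<k}\eta_{kj}\mathbb P(j\in D^0).$$
By (6) and Markov's inequality, $x$ fails to be central with probability at most $6\Gamma|A|$.

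**Uniqueness.** Define $T_k'$ as follows.

- For $k\in A$, take the minimum of $\frac12\log(\lambda f_k(u_k,x)/\omega_k)$ and the gap of the $V_k$-race at $x$. This has rate at most $2+1=3$.
- For $k\notin A$, take $\frac12\log(\omega_k/p_k)$ if this is at most $1/3$, and $\infty$ otherwise. On $[0,1/3]$ its survival function is $(1-p_ke^{2t})/(1-p_k)$. Since $e^{2/3}<2$, its hazard rate is at most $4p_k/(1-2p_k)\le20p_k/3$.

Suppose $x$ and $x'\ne x$ are both central fixed points. Let $D$ be their disagreement set, so that $t=\gamma|D|\le1/3$. By (2),
$$e^{-2t}f_k(o,x)\le f_k(o,x')\le e^{2t}f_k(o,x).$$
Consider $k\in D$. If $U_k(x)\ne U_k(x')$, then $T_k\le\sum_{j\in D}\eta_{kj}$. Otherwise, either the flags differ, or both flags are present and the $V_k$-winners differ. Both cases imply $T_k'\le t$. Hence $D$ is self-sustaining. By Lemma B.2, this has probability at most $\Gamma(3|A|+20\lambda K/3)$.

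**Conclusion.** Given only $\Phi(x)=x$,
$$\mathbb P(k\in A)=\frac{\lambda b_k}{1-p_k+\lambda b_k}\le\frac{5\lambda}4.$$
After averaging over $A$, the two failure probabilities sum to at most $(45/4+20/3)\lambda K\Gamma\le1/2$. This proves (8). Disjointness now gives $\sum_{x\in\mathcal E}\mathbb P(\Phi(x)=x)\le2$.

On $\mathcal E$ we have $\sum_k(b_k-f_k)^2\le\sum_k(b_k^2+f_k^2)\le2CK$. Since $\log(1+z)\ge z-\frac23z^2$ for $z\ge-1/4$, the product in (7) is at least $e^\ell$. Thus $\mathbb P(S\in\mathcal E)\le2e^{-\ell}$. ∎

### B.4 Completing the Proof

Put $s=\sqrt{C\ell/K}$ and $d=d(S)$. We may assume $5s+40\Gamma\ell<1$, since otherwise (4) is trivial. Define
$$F_1=\frac1K\sum_k\min\{\rho_k,C\}Y(O_k),\qquad F_0=\frac1K\sum_k\min\{\rho_k,C\}\big(1-Y(O_k)\big).$$

**Upper deviations.** Let $m=\lfloor\ell/\max\{s,2\Gamma\ell\}\rfloor$. Since $\ell>2$, we have $m\ge10$. Moreover,
$$m\Gamma\le\tfrac12,\qquad \frac{mC}K\le s,\qquad \frac\ell m\le1.1\max\{s,2\Gamma\ell\}\le0.22.$$
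For $z_k\in[0,C]$, summing over one index at a time gives
$$\sum_{k_1,\dots,k_m\text{ distinct}}z_{k_1}\cdots z_{k_m}\ge\Big(\sum_kz_k-mC\Big)_+^m.$$
Apply this to the summands of $F_1$. There are at most $K^m$ tuples, so Lemma B.3 with $g=Y$ gives $\mathbb E[((F_1-s)_+/d)^m]\le2$.

By Markov's inequality, $F_1\le s+de^{\ell/m}$ except with probability $2e^{-\ell}$. If $d$ vanishes for one buffer, it vanishes for all, and this inequality holds because $F_1=0$. The same argument applies to $F_0$. Since $e^z-1\le1.12z$ on $[0,0.22]$, except with probability $4e^{-\ell}$ we have
$$F_1\le d+u,\qquad F_0\le1-d+u,\qquad u=\tfrac94s+\tfrac52\Gamma\ell.\tag{9}$$

**Lower deviations.** The choice $\lambda=\ell/(K\max\{s,36\Gamma\ell\})$ satisfies $\lambda C\le s\le1/5$ and $36\lambda K\Gamma\le1$. The average of the $b_k$ in Lemma B.4 is $1-\beta_+$ for $\tau=C$, and $1/C-\beta_-$ for $\tau=1/C$. Hence, except with probability $4e^{-\ell}$,
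$$F_0+F_1\ge1-\beta_+-v,\qquad \frac1K\sum_k(1/C-\rho_k)_+\le\beta_-+v,\qquad v=\tfrac73s+36\Gamma\ell.\tag{10}$$

**Self-normalization.** Let $\bar W_1=K^{-1}\sum_kW_kY(O_k)$ and $\bar W_0=K^{-1}\sum_kW_k(1-Y(O_k))$. Since $W_k=\min\{\rho_k,C\}+(1/C-\rho_k)_+$, inequalities (9) and (10) give
$$|\bar W_1-d|\le\beta+u+v,\qquad |(1-\bar W_0)-d|\le\beta+u+v.$$
Finally, $\hat d=(1-\hat d)\bar W_1+\hat d\,(1-\bar W_0)$ is a convex combination of these two quantities. As $u+v\le5s+40\Gamma\ell$ and $8e^{-\ell}=\delta$, this proves (4). ∎

## C Proof of Proposition 4.1

The upper bound follows from Proposition 3.1. For the lower bound, it suffices to obtain each term separately.

A *world* is a random instance. A guarantee that holds throughout a class also holds in every world supported on that class. We write $y=2Y-1$ and take limits as $N\to\infty$ with the other parameters fixed. Limits of $d$ are in probability.

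**Clipping bias.** Let $\mathcal O=\{0,1\}$, let every $\mu_k$ be the point mass at $0$, and let $\pi(1)=b=\min\{\beta_0,1/2\}$. Then $\beta=b$, and $Y(1)$ is never observed. Hence $\mathcal R_\delta\ge b/2$.

**Sampling error.** Split $2N$ responses into two halves and let $\pi$ be uniform. Let each $\mu_k$ be uniform within the halves, with mass $1/(2C)$ on the first. Then $\beta=0$.

Set $Y=0$ on the second half. On the first half, draw the signs $y(o)$ independently, with mean $0$ in one world and mean
$$\epsilon=\min\Big\{1,\sqrt{C\log(1/(4\delta))/K}\Big\}$$
in the other. The limiting difficulties differ by $\epsilon/4$. The Kullback–Leibler divergence of the second observation law from the first is at most $K\epsilon^2/(2C)$.

By the Bretagnolle–Huber inequality [19], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\sqrt\delta>2\delta$. Hence $\mathcal R_\delta\ge\epsilon/8$.

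**Reuse error.** Assume $\Gamma_0>0$, and set
$$\tau=\Gamma_0/5,\qquad g=\min\{\log(1/(2\delta)),1/\tau\},\qquad\kappa=\tau g\le1.$$
Every behavior policy is uniform on $[N]$.

In world 0, draw $\sigma\in\{\pm1\}^N$ uniformly. Independently for each $o$, let $y(o)=\sigma(o)$ with probability $3/4$. Use the fixed policy $\pi(o)\propto e^{\kappa\sigma(o)}$. Then $d\to\frac12+\frac14\tanh\kappa$.

In world 1, draw $y$ uniformly. The trainer's seed is an independent race on $\{\pm1\}^N$. Let $\sigma_x$ and $G_x$ be its winner and gap under
$$p_x(\sigma)\propto3^{\#\{k:\ \sigma(x_k)=y(x_k)\}},$$
and set $\pi_x(o)\propto\exp\big(\tau\min\{G_x,g\}\sigma_x(o)\big)$.

Neighboring buffers satisfy $h(p_x,p_{x'})\le\log9$. By Lemma B.1, each value $\min\{G_x,g\}\sigma_x(o)$ then changes by at most $\log9$, whether or not the winner changes. Thus $h(\pi_x,\pi_{x'})\le2\tau\log9\le\Gamma_0$. In both worlds all ratios lie in $[e^{-2},e^2]$, so $\beta=0$. In world 1, the policy has masses $O(1/N)$ and does not use the unsampled labels, so $d\to1/2$.

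Condition on the rollouts being distinct, which has probability $1-o(1)$. Their labels are uniform in both worlds, and $p_x$ is exactly the posterior law of $\sigma$ in world 0. On $\{G_x\ge g\}$, world 1 outputs the policy that world 0 associates with $\sigma_x$. Lemma B.1 therefore gives, for every observable event $F$,
$$\mathbb P_1(F)\ge e^{-g}\mathbb P_0(F)\ge2\delta\,\mathbb P_0(F).$$

Suppose an estimator has radius less than $\frac18\tanh\kappa$, and take $F=\{\tilde d>\frac12+\frac18\tanh\kappa\}$. Then $\mathbb P_0(F)\ge1-\delta-o(1)$ and $\mathbb P_1(F)\le\delta+o(1)$, a contradiction. Hence
$$\mathcal R_\delta\ge\tfrac18\tanh\kappa\gtrsim\min\{1,\Gamma_0\log(1/\delta)\}.\qquad∎$$

## D Proof of Proposition 4.2

### D.1 Upper Bound

Condition on all but the last $n_*$ rollouts. The remaining process satisfies (2), has no clipping bias, and has $\Gamma=\gamma(1+\gamma)^{n_*-1}\le\gamma^{2/3}$. Proposition 3.1 bounds its error by
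$$5\sqrt{C\ell/n_*}+40\gamma^{2/3}\ell,$$
which has the order stated in (5).

### D.2 Construction for the Lower Bound

The sampling construction in Appendix C gives the term $K^{-1/2}$. If $\gamma$ exceeds a positive constant depending on $p$, then $K$ is bounded and that term suffices. We may therefore assume that $\gamma$ is sufficiently small.

The trainer below uses recent rollouts to amplify chance correlations among older rewards. It then builds a current policy whose apparent correlation with the rewards is the same in every older block.

**A masking distribution.** For $|v|\le1$, let $\Lambda_v$ have density $(1+vt)/2$ on $[-1,1]$. It has mean $v/3$ and is affine in $v$. In particular, averaging over a fair sign of $v$ gives the uniform law $\Lambda_0$.

Let $\psi(v,u)$ be the $u$-quantile of $\Lambda_v$. The distribution function is $(1+t)/2+v(t^2-1)/4$, so implicit differentiation gives
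$$|\partial_v\psi(v,u)|\le1\qquad(|v|\le1/2).\tag{11}$$
For $|\epsilon|\le1/2$, direct integration gives $\chi^2(\Lambda_v\|\Lambda_\epsilon)\le(v-\epsilon)^2$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality yields
$$\mathrm{TV}(\Lambda_v^{\otimes j},\Lambda_\epsilon^{\otimes j})\le\sqrt j\,|v-\epsilon|.\tag{12}$$

**Parameters.** Let $n$ be the power of two in $[48/\gamma,96/\gamma)$. Put $L=\log_2n$ and $Q=4^p$. Going backwards in time, form blocks $0,1,\dots,I$ of lengths $K_i=Q^iLn$, with $I$ minimal such that their total length is at least $K$. If $I\ge1$, then $K_{I-1}<K\le n^p$, so $2^{I-1}\le\sqrt n$.

We analyze the process consisting of all these blocks. Any surplus oldest rollouts can be treated as part of the trainer's seed, and revealing them can only help the estimator.

For $1\le i\le I$, set
$$r_i=(2Q)^{i-1},\qquad n_i=Q^{i-1}n,\qquad\sigma_i=\sqrt{r_i/n_i}=\sqrt{2^{i-1}/n}.$$
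Then $r_i$ is a power of two dividing $n_i$, and
$$\sqrt{r_i}/n_i\le1/n,\qquad n^{-1/2}\le\sigma_i\le n^{-1/4},\qquad K_{i-1}=Ln_i.$$

Choose $B=B(p)\ge2$ so large that
$$\sum_{i\ge1}4(2Q)^{i-1}e^{25-Bi/2}\le\tfrac1{10}.\tag{13}$$
Let $R_i$ be the largest odd integer for which $\kappa_i:=2^{R_i}\sigma_i\le1/(Bi)$. Then $\kappa_i>1/(4Bi)$. Since $i\le L$ and $\gamma$ is small, $1\le R_i\le L$.

Finally, put
$$\alpha_i=\kappa_i\sqrt{r_i/K_i},\qquad\epsilon=\frac{\epsilon_0}{\sqrt{Ln}},\qquad w_i=\frac\epsilon{\alpha_i}\le4B\sqrt Q\,\epsilon_0\,i\,2^{-(i-1)/2}.$$
Choose $\epsilon_0=\epsilon_0(p)\in(0,1/10]$ so that $\sum_iw_i\le1/100$.

**Policies.** A response is a pair $(z,\xi)\in[N]\times\{\pm1\}$, with label $2Y-1=y(z)$. Write $O_k=(z_k,\xi_k)$. In both worlds,
$$\mu_k(z,\xi)=\frac{1+\xi\phi_k/2}{2N},\qquad\pi(z,\xi)\propto1+t(z)/2,$$
where $\phi_k,t(z)\in[-1,1]$. All ratios lie in $[2/9,6]$, so $\beta\equiv0$. The $z_k$ are independent and uniform.

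**World 0.** Draw all $\phi_k$ and $t(z)$ independently from $\Lambda_0$, before any rollout. Given these, draw independent signs $y(z)$ with means $\epsilon t(z)$. No policy depends on the buffer, and $d\to\frac12+\frac\epsilon{12}$.

**World 1.** Draw independent fair signs $y(z)$. The trainer's seed consists of the following independent variables:

- for each $z$ and $i\ge1$, a uniform signed standard basis vector $e_i(z)\in\mathbb R^{r_i}$;
- for each $z$, an index $J(z)$ equal to $i\ge1$ with probability $w_i$, and to $0$ otherwise;
- a fair sign $s_k$ for each slot, and uniform variables $U_k,U(z)$ on $(0,1)$.

Fix a block $i\ge1$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $r_i$. It is symmetric and orthogonal, with entries $\pm r_i^{-1/2}$. Write $[\cdot]$ for coordinatewise clipping to $[-1/2,1/2]$. Once block $i$ is complete, compute
$$X_k=y(z_k)e_i(z_k),\qquad T_i=\sum_{k\in\text{block }i}X_k,\qquad v_0=\sigma_i\sqrt{r_i/K_i}\,HT_i.$$

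Divide the first $R_in_i$ slots of the following block, block $i-1$, into consecutive rounds $j=0,\dots,R_i-1$ of length $n_i$. Split each round into $r_i$ equal groups. For slot $k$ in group $a$ of round $j$, use
$$\phi_k=\psi\big(s_k[v_j]_a,\,U_k\big).$$
After the round, let $\hat v_{j,a}$ be the average of $6s_k\xi_k$ over group $a$, and set $v_{j+1}=2H\hat v_j$. The output for block $i$ is $m_i=[v_{R_i}]$.

All remaining slots use $\phi_k=\psi(0,U_k)$. The current policy is defined by
$$t(z)=\psi\big(\langle m_{J(z)},e_{J(z)}(z)\rangle,\,U(z)\big),$$
with first argument $0$ when $J(z)=0$. It does not use the unsampled labels, so $d\to1/2$.

**The influence bound.** Fix the seed and the labels, and replace one rollout while keeping the others fixed.

Its $z$-component affects at most one initial vector $v_0$, by at most $2\sigma_i/\sqrt{K_i}\le2/n$ in the maximum norm. Its $\xi$-component affects at most one entry of one $\hat v_j$. If that vector serves block $i'$, the entry changes by at most $12r_{i'}/n_{i'}$, so $v_{j+1}$ changes by at most $24\sqrt{r_{i'}}/n_{i'}\le24/n$. Later vectors do not change, because each is computed only from the recorded signs of the preceding round.

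By (11), every $\phi_k$ and $t(z)$ changes by at most $24/n$. The functions $\log(1\pm t/2)$ are $1$-Lipschitz on $[-1,1]$. Every policy therefore moves by at most $48/n\le\gamma$ in the metric $h$. Both worlds lie in $\mathcal P_{\rm loop}(\gamma)$.

### D.3 The Amplified Correlation

From now on, condition on distinct values of the $z_k$ and on their labels. Distinctness has probability $1-o(1)$, and these variables then have the same law in both worlds. In world 1, the $X_k$ are independent uniform signed basis vectors.

Fix $i\ge1$, and reveal $s_k,U_k$ only at time $k$. Given the history before round $j$, the variables $6s_k\xi_k$ in that round are independent, lie in $[-6,6]$, and have mean $[v_j]_a$ in group $a$. By Hoeffding's lemma, the entries of $\zeta_j=\hat v_j-[v_j]$ are conditionally independent, centered, and sub-Gaussian with variance proxy $36\sigma_i^2$.

Define $\tilde v_0=v_0$ and $\tilde v_{j+1}=2H(\tilde v_j+\zeta_j)$. Then
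$$\frac{\tilde v_j}{2^j\sigma_i}=\sqrt{r_i/K_i}\,H^{j+1}T_i+Z_j,\qquad Z_j=\sigma_i^{-1}\sum_{l<j}2^{-l}H^{j-l}\zeta_l.\tag{14}$$
Given $T_i$, every unit projection of $Z_j$ is centered and sub-Gaussian with variance proxy $36\sum_{l\ge0}4^{-l}=48$.

**Clipping is unlikely.** Let $\mathcal G_i$ be the event that $\|\tilde v_j\|_\infty\le1/2$ for all $j\le R_i$. On this event, induction gives $v_j=\tilde v_j$, and hence $m_i=\tilde v_{R_i}$.

Each coordinate of the first term on the right of (14) is a sum of $K_i$ independent symmetric variables, bounded by $1$ and with variance $1/K_i$. Since $\cosh u\le1+u^2$ for $|u|\le1$, its exponential moments at $\pm1$ are at most $e$. Those of the full coordinate are therefore at most $e^{25}$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal G_i^c)\le2r_ie^{25}\sum_{j=0}^{R_i}\exp\big(-2^{R_i-j}Bi/2\big)\le4r_ie^{25-Bi/2}.$$
By (13), all the events $\mathcal G_i$ hold together with probability at least $9/10$.

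**The correlation concentrates.** Since $R_i$ is odd, $H^{R_i+1}$ is the identity. Thus
$$\frac{\langle\tilde v_{R_i},T_i\rangle}{K_i}=\alpha_i\frac{\|T_i\|^2}{K_i}+\kappa_i\frac{\langle Z_{R_i},T_i\rangle}{K_i}.$$
The inner products $\langle X_k,X_l\rangle$ with $k<l$ are centered and uncorrelated, with variance $1/r_i$. Hence $\mathbb E\|T_i\|^2=K_i$ and $\operatorname{Var}\|T_i\|^2\le2K_i^2/r_i$. The second term above is centered given $T_i$, so
$$\mathbb E\left(\frac{\langle\tilde v_{R_i},T_i\rangle}{K_i}-\alpha_i\right)^2\le\frac{2\kappa_i^2+48\kappa_i^2}{K_i}\le\frac{50}{K_i}.$$

For each $k$ in block $i$, introduce an auxiliary sign $V_k$. Draw these independently given everything above, with means $\langle m_i,X_k\rangle$. Their block average $\bar V_i$ has conditional mean $\langle m_i,T_i\rangle/K_i$ and conditional variance at most $1/K_i$. Consequently,
$$\mathbb E\big[|\bar V_i-\alpha_i|\mathbf 1_{\mathcal G_i}\big]\le\frac{1+\sqrt{50}}{\sqrt{K_i}}\le\frac9{\sqrt{K_i}}.\tag{15}$$

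### D.4 Comparing the Two Worlds

In world 1, the fresh sign $s_k$ makes $\phi_k$ uniform given the past. The rollouts, their labels and the behavior policies therefore have the same joint law in both worlds. It remains to compare the conditional laws of $t$, which determines the current policy.

In world 0, the values $y(z_k)t(z_k)$ are independent with law $\Lambda_\epsilon$. Independently of them, the unsampled values $t(z)$ are independent and uniform.

In world 1, we may generate $t$ as follows without changing the observation law. If $k$ lies in block $i\ge1$ and $J(z_k)=i$, draw $y(z_k)t(z_k)$ from $\Lambda_{V_k}$. This is valid because $\Lambda_v$ is affine in $v$. Draw every other $t(z)$ independently and uniformly. This is valid because either $J(z)=0$, or the fair sign of $e_{J(z)}(z)$ is used nowhere else.

Now condition on all rollouts, their labels, all $s_k,U_k$, and all $T_i,\bar V_i$. The rollouts and the outputs $m_i$ depend on the $X_k$ only through the sums $T_i$. Hence the signs $V_k$ form a uniformly random arrangement within each block, independently across blocks. The indices with $J(z_k)=i$ are selected independently of this arrangement, and their expected number is $w_iK_i$.

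We use the urn bound of Diaconis and Freedman [18, Theorem 4]. For an urn containing $M$ balls of two colors, the color sequences of $j$ draws with and without replacement are within total variation $4j/M$.

At a cost of at most $4w_i$, we may thus replace the selected signs in block $i$ by independent signs of mean $\bar V_i$. The values $y(z_k)t(z_k)$ in that block then become independent with law $\Lambda_{w_i\bar V_i}$. In block $0$ they have law $\Lambda_0$. By (12) and $w_i\alpha_i=\epsilon$, the conditional total variation distance from world 0 is at most
$$\epsilon\sqrt{K_0}+\sum_{i\ge1}w_i\Big(4+\sqrt{K_i}\,|\bar V_i-\alpha_i|\Big).$$

Use this bound on $\bigcap_i\mathcal G_i$ and the bound $1$ elsewhere. By (15), the total variation distance between the two observation laws is at most
$$\epsilon_0+13\sum_iw_i+\tfrac1{10}+o(1)<\tfrac12$$
for large $N$. The two error probabilities of every test therefore sum to more than $1/2$.

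The limiting difficulties differ by $\epsilon/12$. An estimator with radius below $\epsilon/24$ would give a test whose errors sum to at most $2\delta+o(1)\le1/4+o(1)$, which is impossible. Hence
$$\mathcal R_\delta\big(\mathcal P_{\rm loop}(\gamma)\big)\ge\frac{\epsilon_0}{24\sqrt{Ln}}\gtrsim_p\sqrt{\frac{\gamma}{\log(1/\gamma)}}.$$
Together with the sampling bound and Section D.1, this proves (5). ∎
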